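\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\One}[1]{\mathbf{1}\{#1\}}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\Mh}{\widehat{M}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\uh}{\widehat{u}}
\newcommand{\zh}{\widehat{z}}
\newcommand{\qh}{\widehat{q}}
\newcommand{\ph}{\widehat{p}}
\newcommand{\tauh}{\widehat{\tau}}
\newcommand{\muh}{\widehat{\mu}}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\leb}{\textnormal{leb}}
\newcommand{\eps}{\varepsilon}

\title{Distribution-free local coverage for most individuals,\\ in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

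\begin{document}
\maketitle

\begin{abstract}
Distribution-free prediction sets cannot usefully guarantee coverage on all subgroups of a given probability, nor, in high dimension, on all balls of a given probability. We show that composing these two requirements gives one that can be met in every dimension. Assign to each individual the worst miscoverage rate among the balls centered at that individual, down to probability $\delta$, and ask that this rate average at most $\alpha$ over every subgroup of probability at least $\eta$. All but a fraction $\eta$ of individuals then have coverage $1-\alpha$ on all of these balls at once. For i.i.d.\ data and any notion of distance, we give a polynomial-time method with this finite-sample guarantee. Under every distribution, a score-weighted measure of its size is within $O((n\delta\eta)^{-1/2})$ of that of the best rule that has the same guarantee and knows the distribution. The same rate holds for expected length when the response is bounded and its conditional density is known and bounded below. Estimating the density adds a term proportional to the $L^1$ error. For $\alpha,\delta,\eta\le 1/10$, we prove a matching minimax lower bound in sufficiently high dimension, up to a factor depending only on $\alpha$.
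\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_{n+1},Y_{n+1})$ be i.i.d.\ from an unknown distribution $P$, with features $X_i$ and real responses $Y_i$. From the first $n$ pairs and the feature $X_{n+1}$, we wish to build a set $\Ch(X_{n+1})$ that contains $Y_{n+1}$ with probability at least $1-\alpha$. Conformal prediction does this for every $P$ \citep{vovk2005}, but its probability is an average over the whole population.

Suppose a hospital uses such sets to forecast recovery times from medical records. A patient may ask how often the forecasts are right for the one percent of patients who most resemble her. She may ask the same about the closest five percent, or the closest half. Every patient has different reference groups, and one forecasting rule must serve them all. \citet{barber2021} formalized this goal as coverage on every ball of probability at least $\delta$. They proved that it can be met efficiently when the dimension is small compared with $n\delta$, and that only trivial solutions exist when the dimension is large compared with the sample size. Medical records, images and text often fall in the second case.

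That impossibility concerns balls with arbitrary centers, whereas a patient asks about balls centered at herself. This paper shows that the distinction removes the dependence on dimension, provided that a small fraction of individuals may be excepted. It also determines what that fraction costs.

To state the guarantee, let $\rho(x,x')\ge0$ be any measurable dissimilarity on the feature space. It need not be symmetric or obey the triangle inequality. Write $\B(x,r)=\{x':\rho(x,x')\le r\}$ for $r\in[0,\infty]$, and fix $\alpha\in(0,1)$ and $\delta,\eta\in(0,1]$. The \emph{worst local miscoverage} at $x$ is
\begin{equation}\label{eqn:local}
\alpha_P(x)=\sup_{r}\ \frac{\PP\{Y_{n+1}\notin\Ch(X_{n+1}),\ X_{n+1}\in\B(x,r)\}}{P_X(\B(x,r))\vee\delta},
\end{equation}
where $P_X$ is the law of the features and the probability is over both training and test data. For a ball of probability at least $\delta$, the ratio is the miscoverage rate conditional on that ball. We say that $\Ch$ has \emph{neighborhood coverage under $P$} if
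\begin{equation}\label{eqn:NC}
\E[w(X)\,\alpha_P(X)]\le\alpha\quad\text{for all functions $w$ with $0\le w\le 1/\eta$ and $\E w(X)=1$,}
\end{equation}
where $X\sim P_X$. If this holds for every $P$, we say that $\Ch$ satisfies $(1-\alpha,\delta,\eta)$-NC.

Taking $w$ proportional to an indicator shows that $\alpha_P$ averages at most $\alpha$ over \emph{every} measurable subgroup of probability at least $\eta$. The subgroup $\{\alpha_P>\alpha\}$ therefore cannot be that large, and so
\begin{equation}\label{eqn:weak}
P_X\left\{x:\begin{array}{c}\PP\{Y_{n+1}\in\Ch(X_{n+1})\mid X_{n+1}\in\B(x,r)\}\ge1-\alpha\\ \text{for every $r$ with $P_X(\B(x,r))\ge\delta$}\end{array}\right\}\ge1-\eta .
\end{equation}
Taking $r=\infty$ in \eqref{eqn:local} shows that marginal coverage holds as well.

\subsection{Summary of contributions}

Our method uses the $n$ labeled points and $m$ further unlabeled feature vectors. One can arrange $m=n$ by splitting a sample in half, and we describe the results for that case.

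Theorem~\ref{thm:valid} shows that the method satisfies $(1-\alpha,\delta,\eta)$-NC at every sample size, for every feature space and dissimilarity. It thresholds a given score function, and is computed by convex quadratic programming.

Theorem~\ref{thm:oracle} compares the method with \emph{all} rules that have neighborhood coverage under $P$, including rules that know $P$. For any score with values in $[0,1]$, its score-weighted size exceeds theirs by at most $54/\sqrt{n\delta\eta}$. There is no assumption on $P$, and no term for the complexity of the balls or of the competing rules. For responses in $[0,1]$, a score built from a working conditional density turns this into a bound on expected length, with an additional term for the error of that density (Corollary~\ref{cor:length}).

Theorem~\ref{thm:rate} shows that the rate is sharp, with no logarithmic gap. Take $\alpha,\delta,\eta\le1/10$ and responses in $[0,1]$ with a known conditional density bounded below by $1/2$. In the worst case over dimensions and distributions, the smallest attainable excess length is then of order
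\[
\min\big\{1,\ (n\delta\eta)^{-1/2}\big\},
\]
up to factors depending only on $\alpha$. In this setting, the oracle length is attainable uniformly over all dimensions exactly when $n\delta\eta\to\infty$. When $n\delta\eta$, $\delta$ and $\eta$ all tend to zero, an asymptotically negligible error in the working density can force every valid method to be uninformative in high dimension (Theorem~\ref{thm:collapse}).

Finally, in a location model with symmetric unimodal noise and a consistent regression estimate, the method recovers the oracle interval whenever $n\delta\eta\to\infty$, however quickly the dimension grows (Corollary~\ref{cor:conditional}).

\subsection{Notation}

We take all sets and functions to be measurable, and write $\leb$ for Lebesgue measure on $\R$. Prediction sets may be randomized. A \emph{rule} is a prediction set that does not use the training data, though it may depend on $P$. The \emph{miss function} of a rule or method $C$ under $P$ is $f(x,y)=\PP\{y\notin C(x)\}$. Every $f$ with values in $[0,1]$ is the miss function of a rule, namely $\{y:f(x,y)\le U\}$ with $U$ uniform on $[0,1]$. Put
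\[
Mf(x)=\sup_r\frac{\E_P[f(X,Y)\One{X\in\B(x,r)}]}{P_X(\B(x,r))\vee\delta},
\]
so that $\alpha_P=Mf$. Rational radii suffice in this supremum, so $Mf$ is measurable. For a function $W$ of the features with values in $[0,1]$, let
\begin{equation}\label{eqn:cvar}
T(W)=\max_{0\le w\le1/\eta,\ \E w(X)=1}\E[w(X)W(X)]=\min_{\tau\in\R}\Big\{\tau+\frac1\eta\,\E(W(X)-\tau)_+\Big\}.
\end{equation}
These are the two standard formulas for conditional value at risk, and the minimum is attained in $[0,1]$; see \citet{rockafellar2002}. Condition \eqref{eqn:NC} reads $T(Mf)\le\alpha$.

\section{Background}

\subsection{Two hardness results}\label{sec:hardness}

Distribution-free coverage conditional on the exact value of $X_{n+1}$ forces infinite expected length when $P_X$ has no atoms \citep{vovk2012,lei2014}. \citet{barber2021} examined two relaxations on $\R^d$. The first asks for coverage on every subgroup of probability at least $\eta$. Marginal coverage at level $1-\alpha\eta$ implies this. Their Theorem~2 shows that, for nonatomic $P_X$, nothing is shorter than that trivial solution and its randomized variants.

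The second relaxation restricts the subgroups to a class, with Euclidean balls of probability at least $\delta$ as the leading example. For balls, their Theorem~5 and Corollary~1 give an efficient method when $d\log^2n\ll n\delta$. Their Theorem~4 returns to the trivial lower bound when $d\ge2n+1$, $P_X$ has a density, and validity is required under exchangeability. They note that the same happens for i.i.d.\ data when $d\gg n^2$. They leave open which classes are most meaningful, and how the sets can be computed.

\subsection{Methods that aim at local coverage}

Localized conformal prediction gives more weight to calibration points near the test point \citep{guan2023}. The randomized version of \citet{hore2025} is exactly valid conditional on a random prototype on which the prediction set itself depends. Its guarantee on a fixed region is approximate and depends on the regularity of that region. Finite-sample analyses of localized methods under smoothness conditions are given by \citet{conrad2026} and \citet{min2026}. The latter obtain conditional coverage errors of order $(nh^d)^{-1/2}+h$ at bandwidth $h$, up to logarithms.

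Another line of work fixes a class of groups or weight functions in advance. \citet{jung2023} treat finitely many groups. \citet{gibbs2025} obtain exact coverage over a finite-dimensional linear class, and quantify the error for larger classes. Training-conditional bounds, length optimization and oracle inequalities are studied by \citet{duchi2025}, \citet{kiyani2024} and \citet{bao2026}. These results depend on a dimension, norm or entropy of the class. To our knowledge, none gives a nontrivial guarantee such as \eqref{eqn:weak} uniformly over feature spaces.

\paragraph{Ideas used here.}
From \citet{gibbs2025} we take the device of solving a convex program on the sample augmented by the test point, and comparing the test coordinate with a uniform variable. Enforcing a random sample of constraints is the scenario approach of \citet{calafiore2005}. Excepting a small fraction of cases in order to generalize appears in the study of individual fairness \citep{rothblum2018}. Our proofs use algorithmic stability \citep{bousquet2002}, offset symmetrization \citep{liang2015}, and Assouad's method \citep{tsybakov2009}.

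\section{Neighborhood coverage}

\subsection{Relation to the earlier relaxations}

Each relaxation in Section~\ref{sec:hardness} reappears when one of our two tolerances is sent to zero.

\begin{proposition}\label{prop:edges}
Let $\rho$ be Euclidean distance on $\R^d$, and fix a method $\Ch$ and a sample size.
\begin{enumerate}
\item[(a)] If $\Ch$ satisfies $(1-\alpha,\delta,\eta)$-NC for every $\delta>0$, then under every $P$ it has coverage $1-\alpha$ on every subgroup of probability at least $\eta$.
\item[(b)] If $\Ch$ satisfies $(1-\alpha,\delta,\eta)$-NC for every $\eta>0$, then under every $P$ it has coverage $1-\alpha$ on every ball of probability at least $\delta$.
\end{enumerate}
\end{proposition}

\noindent The two hardness theorems thus lie on the two axes of the $(\delta,\eta)$ plane. The rest of the paper concerns the region between them. All proofs are in the Appendix.

\subsection{A conformal method for neighborhood coverage}\label{sec:method}

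Fix a score $s(x,y)\in[0,1]$, with large values marking unusual responses. An unbounded score can be passed through an increasing map into $[0,1]$. Both $s$ and $\rho$ may be fitted on separate data, on which we condition. Let $\Xt_1,\dots,\Xt_m$ be i.i.d.\ from $P_X$ and independent of the other data. We call them \emph{anchors}. Set
\[
N=n+1,\qquad \gamma=\frac1{\sqrt{m\delta\eta}},\qquad \alpha_0=\alpha-6\gamma-\frac1{2\sqrt{N\delta}}.
\]
If $\alpha_0<0$, the method returns $\R$. Otherwise it proceeds as follows.

We will assign to each of the $N$ points, including the test point, a probability $u_i\in[0,1]$ of being left uncovered. The sample version of \eqref{eqn:local} is
\[
\Mh u(x)=\max_r\frac{\sum_{i=1}^Nu_i\One{X_i\in\B(x,r)}}{\big(\sum_{i=1}^N\One{X_i\in\B(x,r)}\big)\vee N\delta}.
\]
For $z=(u,\tau)\in[0,1]^N\times[0,1]$, the sample version of the expression in \eqref{eqn:cvar} is
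\[
R(z)=\tau+\frac1{\eta m}\sum_{j=1}^m\big(\Mh u(\Xt_j)-\tau\big)_+ .
\]
We use the inner products $\langle u,u'\rangle=\frac1N\sum_iu_iu_i'$ and $\langle z,z'\rangle=\langle u,u'\rangle+\tau\tau'$, with their norms. Given a candidate response $y$, put $S_i=s(X_i,Y_i)$ for $i\le n$ and $S_N=s(X_N,y)$, and solve
\begin{equation}\label{eqn:program}
\zh=(\uh,\tauh)=\mathop{\arg\min}_{z\in[0,1]^{N+1}}\Big\{-\langle S,u\rangle+\frac\gamma2\|z\|^2+\frac1{2\gamma}\big(R(z)-\alpha_0\big)_+^2\Big\}.
\end{equation}
The first term spends miscoverage on large scores, and the last limits how much is spent near the anchors. The objective is strongly convex, so the minimizer is unique. Draw $U$ uniformly from $[0,1]$, and return
\begin{equation}\label{eqn:set}
\Ch(X_N)=\{y:\uh_N\le U\}.
\end{equation}

\begin{lemma}\label{lem:threshold}
The coordinate $\uh_N$ is a continuous nondecreasing function of $S_N$ that vanishes at $S_N=0$. Hence $\Ch(x)=\{y:s(x,y)\le\qh(x)\}$ for a threshold $\qh(x)\in[0,1]$.
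\end{lemma}

\noindent In particular, a residual score yields an interval. The balls around one anchor pick out at most $N$ nonempty subsets of the sample. After adding slack variables, \eqref{eqn:program} is therefore a convex quadratic program with $O(n+m)$ variables and $O(nm)$ linear constraints. One such program decides whether $y\in\Ch(x)$, and bisection locates $\qh(x)$. Rounding the threshold upward can only increase coverage.

\begin{theorem}\label{thm:valid}
For every feature space, dissimilarity, score with values in $[0,1]$, and $n,m\ge1$, the method above satisfies $(1-\alpha,\delta,\eta)$-NC.
\end{theorem}

The reason that geometry plays no role is as follows. An average over at least $N\delta$ coordinates is a $\delta^{-1/2}$-Lipschitz function of $u$, whichever coordinates they are. The same is true of a maximum of such averages. Each anchor has weight $1/(\eta m)$ in $R$, so replacing one anchor moves every neighborhood average by only $O(1/(\gamma m\delta\eta))=O(\gamma)$. An individual who was never sampled is therefore treated almost as well as one who was.

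\section{The price of neighborhood coverage}

\subsection{An upper bound}

Define
\begin{equation}\label{eqn:eps}
\eps=\frac8{\sqrt{m\delta\eta}}+46\sqrt{\frac{\log(e/\eta)}{n\delta}}.
\end{equation}
Since $\log(e/\eta)\le1/\eta$, we have $\eps\le54/\sqrt{n\delta\eta}$ when $m=n$. If unlabeled features are plentiful, then $\eps$ is small as soon as $n\delta\gg\log(e/\eta)$.

\begin{theorem}\label{thm:oracle}
In the setting of Theorem~\ref{thm:valid}, for every $P$ and every rule $C$ with neighborhood coverage under $P$,
\[
\E\big[s(X_N,Y_N)\One{Y_N\in\Ch(X_N)}\big]\le\E_P\big[s(X,Y)\One{Y\in C(X)}\big]+\eps .
\]
\end{theorem}

\noindent The competitor is held to the same $\alpha$, $\delta$ and $\eta$ as our method. When $s$ is inversely proportional to the conditional density, the quantity being compared is proportional to expected length. Let
\[
L_P=\inf\big\{\E\,\leb(C(X)):\text{$C$ is a rule with neighborhood coverage under $P$}\big\}.
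\]
Every valid method has expected length at least $L_P$, because its training data can be regarded as randomization. Also, $L_P$ is at most the length of any rule with pointwise conditional coverage under $P$.

\begin{corollary}\label{cor:length}
Restrict attention to responses in $[0,1]$, and intersect all prediction sets with $[0,1]$. Suppose that $P$ has conditional density $p$. Let $\ph$ be a working conditional density, and put $\Delta=\E\int_0^1|\ph(y\mid X)-p(y\mid X)|\,\mathrm{d}y$.
\begin{enumerate}
\item[(a)] If $\ph\ge\beta>0$, the method with score $s=\beta/\ph$ satisfies
\[
L_P\le\E\,\leb(\Ch(X_N))\le L_P+\frac{\eps+\Delta}\beta .
\]
\item[(b)] For arbitrary $\ph$ and $\beta\in(0,1)$, replace each training response independently, with probability $\beta$, by a uniform draw from $[0,1]$. Run the method with $(1-\beta)\alpha$ in place of $\alpha$ and with score $\beta/((1-\beta)\ph+\beta)$. The result has neighborhood coverage under every distribution with responses in $[0,1]$, and
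\[
L_P\le\E\,\leb(\Ch(X_N))\le L_P+\frac{\eps+\Delta}\beta+\frac\beta\alpha .
\]
\end{enumerate}
\end{corollary}

\noindent In both parts, a poor working density can increase the length but cannot affect validity.

\subsection{Lower bounds}

In this subsection $\rho$ is Euclidean distance on $\R^d$, responses lie in $[0,1]$, and a method may use $K$ fully labeled observations. Our method is included by taking $K=n+m$. The lower bounds assume only the weaker guarantee \eqref{eqn:weak}.

\begin{theorem}\label{thm:rate}
Let $\alpha,\delta,\eta\le1/10$ and $K\ge1$. For all sufficiently large $d$ there is a finite family of distributions, sharing one conditional density with values in $[1/2,3/2]$, with the following property. Any method that satisfies \eqref{eqn:weak} throughout the family has, for some member $P$,
\[
\E\,\leb(\Ch(X_{K+1}))\ge L_P+\frac{\alpha^2}{110}\min\Big\{1,\frac1{\sqrt{K\delta\eta}}\Big\}.
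\]
\end{theorem}

\noindent Corollary~\ref{cor:length}(a) applies to this family with $\beta=1/2$ and $\Delta=0$. For $m=n$ and $K=2n$, the two bounds agree up to a factor depending only on $\alpha$. The product $K\delta\eta$ has a direct meaning here. A subgroup of probability $\eta$ contributes about $K\eta$ observations, and about $K\delta\eta$ of their smallest protected neighborhoods contain a typical test point.

The oracle in Theorem~\ref{thm:rate} gains its advantage by knowing $P_X$. Our next result shows that, when $K\delta\eta$ is small, valid methods can fall far short even of the oracle with pointwise conditional coverage.

\begin{theorem}\label{thm:collapse}
Let $\alpha,\delta,\eta\le1/10$ and $K\ge1$. Let $p_0$ be any density on $[0,1]$, and let $J$ be an integer with $1\le J\le1/(6\delta)$. For all sufficiently large $d$ there is a finite family of distributions, each having conditional density $p_0$ outside a set of features of probability at most $1/J$, with the following property. Any method that satisfies \eqref{eqn:weak} throughout the family has, for some member,
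\[
\E\,\leb(\Ch(X_{K+1}))\ge1-\alpha-2\eta-4JK\delta\eta .
\]
\end{theorem}

\noindent If $\delta$, $\eta$ and $K\delta\eta$ tend to zero, we may let $J\to\infty$ so slowly that $JK\delta\eta\to0$. The working density $p_0$ then has error $\Delta\le2/J\to0$, and the pointwise oracle is as short as we like if $p_0$ is concentrated. Yet every valid method has worst-case length at least $1-\alpha-o(1)$. Length $1-\alpha$ is already achieved by ignoring the data and returning $[0,1]$ with probability $1-\alpha$, and the empty set otherwise.

\subsection{Special cases: recovering the conditional oracle}

Theorem~\ref{thm:oracle} also has consequences that need neither bounded responses nor a density estimate.

\begin{corollary}\label{cor:conditional}
Fix $\alpha$, and consider a sequence of problems along which $\eps\to0$.
\begin{enumerate}
\item[(a)] Suppose $Y=\mu(X)+\xi$, where $\xi$ is independent of $X$ and has a fixed symmetric density that is nonincreasing on $[0,\infty)$. The feature space, $\rho$, $P_X$ and $\mu$ may vary arbitrarily along the sequence. Use the score $|y-\muh(x)|/(1+|y-\muh(x)|)$, and assume that $\muh(X)-\mu(X)\to0$ in probability. If $q^*$ is the $(1-\alpha)$-quantile of $|\xi|$, then
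\[
\leb\big(\Ch(X_N)\,\triangle\,[\mu(X_N)-q^*,\mu(X_N)+q^*]\big)\to0\quad\text{in probability.}
\]
\item[(b)] Fix $P$ on $\R^d\times\R$, the Euclidean distance, and a score whose conditional law given $X$ is almost surely continuous. If also $\delta,\eta\to0$, then
\[
\E\big|\PP\{Y_N\in\Ch(X_N)\mid X_N\}-(1-\alpha)\big|\to0 .
\]
\end{enumerate}
\end{corollary}

\noindent Part (a) is the counterpart of Corollary~1 of \citet{barber2021}, with $n\delta\gg1/\eta$ in place of $n\delta\gg d\log^2n$ when $m=n$. Part (b) shows that the threshold adapts to heterogeneity that the score ignores, without any smoothness assumption.

\section{Discussion}

Coverage on all large subgroups is too much to ask, and in high dimension so is coverage on all large balls. Coverage on the neighborhoods of the members of any large subgroup, on average over those members, is attainable in every space. Its worst-case price is governed by $n\delta\eta$, and the centers that matter can be sampled, which is also what makes the computation tractable.

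Several limitations remain. Our guarantee averages over the training data. The constants are conservative, and the method is trivial unless $6\gamma<\alpha$, so sharper calibration would be needed at moderate sample sizes. The lower bounds are worst-case statements in high dimension, and particular spaces may allow faster rates. We have not determined the optimal dependence on $\alpha$, or whether the second term in \eqref{eqn:eps} is necessary when $m$ is much larger than $n$.

\appendix

\section{Proofs of the main results (Theorems~\ref{thm:valid} and~\ref{thm:oracle})}

\subsection{Preliminary lemmas}

Assume $\alpha_0\ge0$. The function $R$ is convex, positively homogeneous, and nondecreasing in each $u_i$. Taking $r=\infty$ gives $\Mh u(x)\ge\frac1N\sum_iu_i$. Since $\eta\le1$ and $S_i\le1$, it follows that
\begin{equation}\label{eqn:Rlower}
R(z)\ge\frac1m\sum_j\Mh u(\Xt_j)\ge\langle S,u\rangle .
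\end{equation}
For any index set $I$, Cauchy--Schwarz gives
\[
\frac{|\sum_{i\in I}(u_i-u_i')|}{|I|\vee N\delta}\le\frac{\sqrt{|I|N}\,\|u-u'\|}{|I|\vee N\delta}\le\frac{\|u-u'\|}{\sqrt\delta}.
\]
Consequently, for every $x$,
\begin{equation}\label{eqn:lip}
\big|(\Mh u(x)-\tau)-(\Mh u'(x)-\tau')\big|\le\sqrt{2/\delta}\;\|z-z'\| .
\end{equation}

\begin{lemma}\label{lem:VI}
Let $\Lambda=(R(\zh)-\alpha_0)_+/\gamma$. For all $z\in[0,1]^{N+1}$,
\begin{equation}\label{eqn:VI}
-\langle S,u-\uh\rangle+\gamma\langle\zh,z-\zh\rangle+\Lambda\big(R(z)-R(\zh)\big)\ge0 .
\end{equation}
Moreover $\Lambda\le1$, so that $R(\zh)\le\alpha_0+\gamma$.
\end{lemma}

\begin{proof}
Evaluate the objective in \eqref{eqn:program} at $\zh+t(z-\zh)$ for $t\in[0,1]$. Replace $R$ at that point by its upper bound $R(\zh)+t(R(z)-R(\zh))$. The result is a differentiable function of $t$ that is minimized at $t=0$. Its derivative there is the left side of \eqref{eqn:VI}.

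Taking $z=0$ and using \eqref{eqn:Rlower} gives $\Lambda R(\zh)\le\langle S,\uh\rangle\le R(\zh)$. If $\Lambda>0$ then $R(\zh)>\alpha_0\ge0$, and hence $\Lambda\le1$.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $z=(u,\tau)$ and $z'=(u',\tau')$ solve \eqref{eqn:program} for two inputs that differ only in one anchor. Then, for every $x$,
\[
\big|(\Mh u(x)-\tau)-(\Mh u'(x)-\tau')\big|\le5\gamma .
\]
\end{lemma}

\begin{proof}
Let $R,\Lambda$ and $R',\Lambda'$ belong to the two problems, and put $Q=R-R'$. Then $|Q|\le1/(\eta m)$. By \eqref{eqn:lip}, $Q$ is Lipschitz with constant $\sqrt{8/\delta}/(\eta m)$. Apply \eqref{eqn:VI} to each problem at the solution of the other, and add the two inequalities:
\begin{align*}
\gamma\|z-z'\|^2&\le\Lambda\big(R(z')-R(z)\big)+\Lambda'\big(R'(z)-R'(z')\big)\\
&=-(\Lambda-\Lambda')\big(R(z)-R'(z')\big)+\Lambda\big(Q(z')-Q(z)\big)+(\Lambda-\Lambda')Q(z).
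\end{align*}
The map $t\mapsto(t-\alpha_0)_+$ is nondecreasing and $1$-Lipschitz, so $(\Lambda-\Lambda')(R(z)-R'(z'))\ge\gamma(\Lambda-\Lambda')^2$. Set $\ell^2=\|z-z'\|^2+(\Lambda-\Lambda')^2$. Using $\Lambda\le1$ and Cauchy--Schwarz,
\[
\gamma\ell^2\le\frac{\sqrt{8/\delta}\,\|z-z'\|+|\Lambda-\Lambda'|}{\eta m}\le\frac{3\ell}{\eta m\sqrt\delta}.
\]
By \eqref{eqn:lip}, the quantity in the lemma is at most $3\sqrt2/(\gamma m\delta\eta)=3\sqrt2\,\gamma\le5\gamma$.
\end{proof}

Write $Z_i=(X_i,Y_i)$, and let $\Ph$ be the empirical distribution of $Z_1,\dots,Z_N$, with feature marginal $\Ph_X$.

\begin{lemma}\label{lem:tail}
Fix a point $x$ and a function $f$ with values in $[0,1]$, and let $u_i=f(Z_i)$. For all $t>0$,
\[
\PP\{\Mh u(x)>Mf(x)+t\}\le8\exp(-N\delta t^2/128).
\]
\end{lemma}

\begin{proof}
Since $\Mh u\le1$, we may assume $t\le1$. Put $\lambda=t/8$. Let $g$ be either $f$ or the constant $1$, and let $g_r(Z_i)=g(Z_i)\One{X_i\in\B(x,r)}$. Define
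\[
G_\pm=N\sup_r\big\{\pm(\Ph g_r-Pg_r)-\lambda(\Ph g_r+Pg_r)\big\}.
\]
Introduce an independent copy $Z_1',\dots,Z_N'$ of the sample, and independent uniform signs $\sigma_i$. By Jensen's inequality, followed by random exchange of $Z_i$ and $Z_i'$,
\[
\E e^{\lambda G_\pm/2}\le\E\exp\Big(\frac\lambda2\sup_r\sum_i\big[(\sigma_i-\lambda)g_r(Z_i)+(-\sigma_i-\lambda)g_r(Z_i')\big]\Big)\le\E e^{\lambda H}.
\]
Here $H=\sup_r\sum_i(\sigma_i-\lambda)g_r(Z_i)$, and the last step is Cauchy--Schwarz.

Condition on the sample and order it by $\rho(x,X_i)$. Then $H$ is at most the largest partial sum of the terms $(\sigma_i-\lambda)g(Z_i)$, including the empty sum. For $v\in[0,1]$ we have $\E e^{2\lambda(\sigma_i-\lambda)v}\le e^{2\lambda^2(v^2-v)}\le1$. The maximal inequality for nonnegative supermartingales gives $\PP\{H>h\}\le e^{-2\lambda h}$ for $h\ge0$. Hence $\E e^{\lambda H}\le2$, and
\[
\PP\{G_\pm>\lambda N\delta\}\le2e^{-\lambda^2N\delta/2}.
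\]

Take a union bound over the two signs and the two choices of $g$. Outside an event of the stated probability, $|\Ph g_r-Pg_r|\le\lambda(\Ph g_r+Pg_r+\delta)$ for both $g$ and all $r$. With $d_r=P_X(\B(x,r))\vee\delta$, this implies
\[
|\Ph g_r-Pg_r|\le\frac{3\lambda}{1-\lambda}\,d_r\le\frac t2\,d_r .
\]
Finally, let $\theta\in[0,1]$ be the ratio at radius $r$ in the definition of $\Mh u(x)$. Using the last display first for $g=1$ and then for $g=f$,
\[
\theta d_r\le\theta\big(\Ph_X(\B(x,r))\vee\delta\big)+\tfrac t2d_r=\Ph f_r+\tfrac t2d_r\le Pf_r+td_r .
\]
Thus $\theta\le Mf(x)+t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:valid}}

There is nothing to prove if $\alpha_0<0$. Otherwise, let $\zh$ be the solution of \eqref{eqn:program} at the true response $y=Y_N$. By uniqueness, permuting $Z_1,\dots,Z_N$ permutes the coordinates of $\uh$, and permuting the anchors leaves $\zh$ unchanged.

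First fix a nonrandom center $x$ and a ball $B=\B(x,r)$. Given all the data, the test response is missed with probability $\uh_N$. By exchangeability, and because $0\le\Mh\uh\le1$,
\begin{align*}
\PP\{Y_N\notin\Ch(X_N),\,X_N\in B\}&=\E\Big[\frac1N\sum_i\uh_i\One{X_i\in B}\Big]\le\E\big[\Mh\uh(x)\,(\Ph_X(B)\vee\delta)\big]\\
&\le(P_X(B)\vee\delta)\,\E\Mh\uh(x)+\E\big(\Ph_X(B)-P_X(B)\big)_+ .
\end{align*}
The last term is half the mean absolute deviation of $\Ph_X(B)$, so it is at most $\frac12\sqrt{P_X(B)/N}$. Dividing by $P_X(B)\vee\delta$ and maximizing over $r$ gives
\[
\alpha_P(x)\le\E\Mh\uh(x)+\frac1{2\sqrt{N\delta}}.
\]
By the first formula in \eqref{eqn:cvar} and Fubini's theorem,
\begin{equation}\label{eqn:step1}
T(\alpha_P)\le\E\,T(\Mh\uh)+\frac1{2\sqrt{N\delta}}.
\end{equation}

Next let $X'\sim P_X$ be independent of everything else, and let $(u',\tau')$ be the solution with $X'$ in place of $\Xt_1$. By Lemma~\ref{lem:stable},
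\[
\E\big(\Mh\uh(X')-\tauh-5\gamma\big)_+\le\E\big(\Mh u'(X')-\tau'\big)_+=\E\big(\Mh\uh(\Xt_1)-\tauh\big)_+ .
\]
By symmetry, the right side is unchanged if $\Xt_1$ is replaced by any other anchor. Use $\tau=\tauh+5\gamma$ in the second formula in \eqref{eqn:cvar}, and then Lemma~\ref{lem:VI}, to obtain
\[
\E\,T(\Mh\uh)\le\E R(\zh)+5\gamma\le\alpha_0+6\gamma .
\]
Together with \eqref{eqn:step1}, this proves $T(\alpha_P)\le\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

Let $f^*$ be the miss function of $C$. If $\alpha_0<0$, the difference between the two expectations is $\E_P[sf^*]\le\alpha<\eps$. Assume then that $\alpha_0\ge0$.

Write $W=Mf^*$, and choose $\tau_0\in[0,1]$ with $\tau_0+\eta^{-1}\E(W(X)-\tau_0)_+\le\alpha$. Put
\[
b=\sqrt{\frac{128}{N\delta}},\qquad t=b\sqrt{\log(e/\eta)},\qquad u_i^*=f^*(Z_i),\qquad z^*=\big(u^*,\min\{1,\tau_0+t\}\big).
\]
Then $R(z^*)\le t+A_1+A_2$, where
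\[
A_1=\tau_0+\frac1{\eta m}\sum_j\big(W(\Xt_j)-\tau_0\big)_+,\qquad A_2=\frac1{\eta m}\sum_j\big(\Mh u^*(\Xt_j)-W(\Xt_j)-t\big)_+ .
\]
(If $\tau_0+t>1$, this holds because $R(z^*)=1$.) The summands in $A_1$ are independent, lie in $[0,1]$, and have mean at most $\eta$. Thus $A_1$ has variance at most $1/(\eta m)\le\gamma^2$. Its mean is at most $\alpha$, so $\E(A_1-\alpha)_+\le\gamma$. The anchors are independent of $Z_1,\dots,Z_N$, so Lemma~\ref{lem:tail} gives
\[
\E A_2\le\frac8\eta\int_t^\infty e^{-v^2/b^2}\,\mathrm{d}v\le\frac8\eta\,e^{-t^2/b^2}\,\frac{b\sqrt\pi}2\le3t .
\]
Therefore
\begin{equation}\label{eqn:excess}
\E\big(R(z^*)-\alpha_0\big)_+\le(\alpha-\alpha_0)+\gamma+4t .
\end{equation}

Now let $\theta=\min\{1,\alpha_0/R(z^*)\}$. By homogeneity, $R(\theta z^*)\le\alpha_0$. Compare the objective in \eqref{eqn:program} at $\zh$ and at $\theta z^*$, using $\|\theta z^*\|^2\le2$ and then \eqref{eqn:Rlower}:
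\begin{align*}
\langle S,\uh\rangle\ge\theta\langle S,u^*\rangle-\gamma&\ge\langle S,u^*\rangle-(1-\theta)R(z^*)-\gamma\\
&=\langle S,u^*\rangle-\big(R(z^*)-\alpha_0\big)_+-\gamma .
\end{align*}
Take expectations at $y=Y_N$. By exchangeability and \eqref{eqn:excess},
\[
\E\big[s(Z_N)\One{Y_N\notin\Ch(X_N)}\big]\ge\E_P[sf^*]-8\gamma-4t-\frac1{2\sqrt{N\delta}}\ge\E_P[sf^*]-\eps,
\]
since $4\sqrt{128}+\frac12<46$. Subtracting both sides from $\E_P[s]$ completes the proof. \qed

\section{Proofs of the lower bounds}

\subsection{A common construction}

Let $e_0,\dots,e_D$ be the standard basis of $\R^{D+1}$. For $I\subseteq\{1,\dots,D\}$, define the \emph{center} $c_I=2\sum_{i\in I}e_i$. In Euclidean norm,
\begin{equation}\label{eqn:dist}
\|c_I-e_i\|_2^2=4|I|+1-4\cdot\One{i\in I},\qquad\|c_I-c_{I'}\|_2^2=4|I\triangle I'| .
\end{equation}
We use feature distributions of the following form. Each of $e_1,\dots,e_D$ has mass $\omega/D$. With probability $2\eta$ the feature is $c_I$, where $I$ contains each $i$ independently with probability $\pi_i$. Any remaining mass is placed on $e_0$.

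Below, $o(1)$ refers to $D\to\infty$ with $K,J,\alpha,\delta,\eta$ fixed, and is uniform over the methods and distributions considered. Once $D$ is chosen, larger dimensions are obtained by appending zero coordinates.

\begin{lemma}\label{lem:random}
Suppose that all $\pi_i\le1/3$ and that $\frac\omega D\sum_i\pi_i\ge\frac54\delta$. Let a method satisfy \eqref{eqn:weak}, and let $a_i$ be its miscoverage probability conditional on the test feature being $e_i$. Then
\[
\frac{\sum_i\pi_ia_i}{\sum_i\pi_i}\le\alpha+o(1).
\]
\end{lemma}

\begin{proof}
For nonempty $I$, let $B_I$ be the ball centered at $c_I$ with squared radius $4|I|-3$. By \eqref{eqn:dist}, it contains $e_i$ exactly when $i\in I$, and it contains $c_{I'}$ only if $2|I\cap I'|-|I'|>0$. For independent draws $I$ and $I'$, this last variable has mean at most $-\frac13\sum_i\pi_i$ and variance at most $\sum_i\pi_i$. It is therefore positive with probability at most $9/(\delta D)$. By Markov's inequality, the total mass of the centers in $B_I$ tends to zero in probability over $I$.

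By Chebyshev's inequality, $|I|/D$ and $\sum_{i\in I}a_i/D$ differ from their means by amounts that tend to zero in probability. With probability tending to one, then, $B_I$ has mass at least $\delta$ and miscoverage rate at least $\sum_i\pi_ia_i/\sum_i\pi_i-o(1)$. The centers have total mass $2\eta$, so $c_I$ belongs to the set in \eqref{eqn:weak} with probability at least $1/2$. For large $D$ the two events intersect, which proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

Let $D$ be even, and set $\kappa=\frac\alpha{13}\min\{1,(K\delta\eta)^{-1/2}\}$. The family is indexed by vectors $v\in\{\pm1\}^D$ with $v_{2k}=-v_{2k-1}$ for every $k$. Under $P_v$, take
\[
\omega=\tfrac12,\qquad\pi_i=\tfrac52\delta(1-\kappa v_i).
\]
The conditions of Lemma~\ref{lem:random} hold, and $e_0$ has mass $\frac12-2\eta\ge\frac14$. At $e_1,\dots,e_D$, the response has density $1/2$ on $[0,1/2]$ and $3/2$ on $(1/2,1]$. At every other feature value it is uniform on $[0,1]$.

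Consider a rule or method with conditional miscoverage $a(x)$. The expected length of the part of $[0,1]$ that it omits is at most $2a(x)$ at $e_1,\dots,e_D$, and equals $a(x)$ elsewhere. Its expected length is thus at least
\begin{equation}\label{eqn:length}
1-\E a(X)-\frac1{2D}\sum_{i=1}^Da(e_i).
\end{equation}
For any prescribed function $a$ with values in $[0,1/4]$, some rule attains equality.

\emph{The oracle.} Set $a^*=\alpha$ at the centers, and
\[
a^*(e_i)=\alpha\Big(1+\frac{v_i+\kappa}2\Big)\quad(i\ge1),\qquad a^*(e_0)=\alpha-\frac{\alpha\kappa}{4P_X(\{e_0\})}.
\]
These values lie in $[0,1/4]$, and $\E a^*(X)=\alpha$. For a ball $B$, the quantity $\E[(a^*(X)-\alpha)\One{X\in B}]$ depends only on which basis vectors lie in $B$. It vanishes if $B$ contains none of them or all of them.

For a ball centered at $e_i$, the only other possibility is $\{e_i\}$, which gives a value of at most $1/D$. For a ball centered at $c_I$, the only other possibility is $\{e_i:i\in I\}$, which gives $\frac\alpha{4D}\sum_{i\in I}(v_i+\kappa)$. Over the draw of $I$, this has variance at most $1/D$. Its mean is zero, because $\sum_iv_i=0$ implies $\sum_i(1-\kappa v_i)(v_i+\kappa)=0$.

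Hence the miss function $f^*$ of the corresponding rule satisfies $\E(Mf^*(X)-\alpha)_+=o(1)$, and \eqref{eqn:cvar} gives $T(Mf^*)\le\alpha+o(1)$. Multiplying $f^*$ by a factor $1-o(1)$ yields a rule with neighborhood coverage. By the equality case of \eqref{eqn:length},
\begin{equation}\label{eqn:oraclelen}
L_{P_v}\le1-\frac32\alpha-\frac{\alpha\kappa}4+o(1).
\end{equation}

\emph{An arbitrary method.} Let $a_i(v)$ be its conditional miscoverage at $e_i$ under $P_v$. Lemma~\ref{lem:random} gives
\begin{equation}\label{eqn:tilted}
\frac1D\sum_ia_i(v)\le\alpha+\frac\kappa D\sum_iv_ia_i(v)+o(1).
\end{equation}
Let $v'$ be obtained by flipping the pair of signs containing $v_i$. The distributions $P_v$ and $P_{v'}$ differ only in two inclusion probabilities of the random center. The divergence between Bernoulli laws with means $p$ and $q$ is at most $(p-q)^2/(q(1-q))$, which is at most $20\delta\kappa^2$ for each of these two coordinates. Thus $\mathrm{KL}(P_v\|P_{v'})\le80\delta\eta\kappa^2$. The response law at $e_i$ does not depend on $v$, so Pinsker's inequality gives
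\[
|a_i(v)-a_i(v')|\le d_{\mathrm{TV}}(P_v^K,P_{v'}^K)\le\kappa\sqrt{40K\delta\eta}\le\alpha/2 .
\]
The average of $v_ia_i(v)$ over the family is therefore at most $\alpha/4$.

Property \eqref{eqn:weak} implies marginal coverage. Averaging \eqref{eqn:tilted} over $v$ and using \eqref{eqn:length}, the average expected length of the method is at least
\[
1-\frac32\alpha-\frac{\alpha\kappa}8-o(1).
\]
By \eqref{eqn:oraclelen}, some member has excess length at least $\alpha\kappa/8-o(1)$. Since $8\cdot13<110$, the theorem follows for large $D$. \qed

\subsection{Proof of Theorem~\ref{thm:collapse}}

Let $D$ be a multiple of $J$, and divide $\{1,\dots,D\}$ into blocks of size $J$. The family is indexed by sets $G$ that contain one element of each block. Under $P_G$, take $\omega=1-2\eta$ and $\pi_i=2J\delta\cdot\One{i\in G}$. The response is uniform on $[0,1]$ at $e_i$ for $i\in G$, and has density $p_0$ everywhere else. The conditions of Lemma~\ref{lem:random} hold.

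Let $\ell_i(G)$ be the expected length of $\Ch(e_i)\cap[0,1]$ under $P_G$. For $i\in G$, the conditional miscoverage at $e_i$ is $1-\ell_i(G)$. By Lemma~\ref{lem:random}, the average of $\ell_i(G)$ over $i\in G$ is at least $1-\alpha-o(1)$.

For any $i$, let $G^i$ be obtained from $G$ by making $i$ the chosen element of its block. This changes the response law at no more than two basis vectors, and changes the law of $I$ by at most $2J\delta$ in total variation. Hence
\[
\ell_i(G)\ge\ell_i(G^i)-K\Big(\frac2D+4J\delta\eta\Big).
\]
Choose $G$ and $i$ independently and uniformly. Then $G^i$ is uniform over the family, and given $G^i$, the index $i$ is uniform in $G^i$. Therefore the expected length of the method, averaged over $G$, is at least
\[
(1-2\eta)(1-\alpha-4JK\delta\eta)-o(1)\ge1-\alpha-2\eta-4JK\delta\eta+2\alpha\eta-o(1).
\]
For large $D$, some member satisfies the stated bound. \qed

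\section{Additional proofs}

\subsection{Proof of Proposition~\ref{prop:edges}}

We use the Lebesgue--Besicovitch theorem \citep[Chapter~2]{mattila1995}. For any probability measure on $\R^d$ and any bounded function, it says that the averages over balls shrinking to $x$ converge to the value at $x$, for almost every $x$.

For (a), let $a(x)$ be the conditional miscoverage at $x$. As $\delta\downarrow0$, the function $\alpha_P$ increases to a limit that is at least $a$ almost everywhere. By monotone convergence, $\E[a(X)\mid X\in A]\le\alpha$ whenever $P_X(A)\ge\eta$.

For (b), fix $B=\B(x,r)$ with $P_X(B)\ge\delta$. Let $P^t$ be the mixture that gives weight $1-t$ to $P$ and weight $t$ to the point $(x,0)$. Applying \eqref{eqn:NC} with $\eta=t$ to the subgroup $\{x\}$ gives $\alpha_{P^t}(x)\le\alpha$. As $t\to0$, the joint law of all the data converges in total variation to its law under $P$. The miscoverage rate on $B$ under $P$ is thus at most $\alpha$. \qed

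\subsection{Proof of Lemma~\ref{lem:threshold}}

Let $z$ and $z'$ be the solutions for test scores $S_N$ and $S_N'$. Adding the two instances of \eqref{eqn:VI} gives
\[
\frac{(S_N-S_N')(u_N-u_N')}N\ge\gamma\|z-z'\|^2+(\Lambda-\Lambda')\big(R(z)-R(z')\big)\ge\frac{\gamma(u_N-u_N')^2}N .
\]
So $\uh_N$ is nondecreasing and $1/\gamma$-Lipschitz in $S_N$. When $S_N=0$, the objective is strictly increasing in $u_N$, and hence $\uh_N=0$. \qed

\subsection{Proof of Corollary~\ref{cor:length}}

For (a), let $f$ be the miss function of $\Ch$, and let $f^*$ be that of any rule with neighborhood coverage under $P$. The difference of their expected lengths is
\[
\E\int_0^1(f^*-f)\,\mathrm{d}y=\frac1\beta\,\E_P[s(f^*-f)]+\E\int_0^1(f^*-f)\frac{\ph-p}{\ph}\,\mathrm{d}y\le\frac{\eps+\Delta}\beta,
\]
by Theorem~\ref{thm:oracle}. Take the infimum over rules.

For (b), the modified training data are i.i.d.\ from the distribution $P'$ with feature law $P_X$ and conditional density $(1-\beta)p+\beta$. Let $M'$ be the operator $M$ under $P'$, and put $\alpha'=(1-\beta)\alpha$. For every $f$ with values in $[0,1]$,
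\[
(1-\beta)Mf\le M'f\le(1-\beta)Mf+\beta .
\]
Theorem~\ref{thm:valid} gives $T(M'f)\le\alpha'$ for the miss function of the method, so $T(Mf)\le\alpha$. This step does not need $P$ to have a density.

If $T(Mf^*)\le\alpha$, then $\theta f^*$ with $\theta=\alpha'/(\alpha'+\beta)$ satisfies $T(M'(\theta f^*))\le\alpha'$. The rescaling adds at most $1-\theta\le\beta/\alpha$ to the expected length. Now apply (a) under $P'$. The working density $(1-\beta)\ph+\beta$ has error at most $\Delta$, and expected length depends on the test distribution only through $P_X$. \qed

\subsection{Proof of Corollary~\ref{cor:conditional}}

Write $(X,Y)$ for the test point and $S=s(X,Y)$. In (a), put $S^*=|\xi|/(1+|\xi|)$ and $v^*=q^*/(1+q^*)$. In (b), put $S^*=S$, and let $v^*=v^*(X)$ be its conditional $(1-\alpha)$-quantile. Define $\chi=\One{Y\notin\Ch(X)}$ and $\chi^*=\One{S^*>v^*}$. In both cases $\E[\chi^*\mid X]=\alpha$, so $\chi^*$ is the miss function of a rule with neighborhood coverage. Theorem~\ref{thm:oracle} gives
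\begin{align*}
\E\big[|S^*-v^*|\,|\chi^*-\chi|\big]&=\E\big[(S^*-v^*)(\chi^*-\chi)\big]\\
&\le\eps+\E|S-S^*|+\E\big[v^*(\chi-\alpha)\big].
\end{align*}
The first two terms tend to zero. In (a), the third is nonpositive by marginal coverage.

In (b), let $a_n(X)=\E[\chi\mid X]$. Every subsequence has a further subsequence along which $a_n$ converges weakly in $L^2(P_X)$ to some $a$ and the values of $\eta$ are summable. By the Borel--Cantelli lemma, almost every $x$ eventually lies in the set in \eqref{eqn:weak}. Since $\delta\to0$, the average of $a$ over every ball of positive probability centered at such an $x$ is at most $\alpha$. The Lebesgue--Besicovitch theorem gives $a\le\alpha$ almost everywhere. Because $v^*\ge0$, the third term has nonpositive upper limit.

In both cases $|S^*-v^*|$ has a fixed law with no atom at zero, so $\PP\{\chi\ne\chi^*\}\to0$. This proves (b).

In (a), $S^*$ is independent of $\qh(X)$. For $t>0$, Lemma~\ref{lem:threshold} therefore gives
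\[
\PP\{\qh(X)>v^*+2t\}\;\PP\{v^*<S^*\le v^*+t\}\le\PP\{\chi\ne\chi^*\}+\PP\{|S-S^*|>t\}\to0 .
\]
The second factor on the left is a positive constant, since the density of $\xi$ is positive near $q^*$. The same argument applies below $v^*$. Thus $\qh(X)\to v^*$ in probability, and the half-width of $\Ch(X)$ converges in probability to $q^*$. Its midpoint is $\muh(X)$, which proves (a). \qed

\end{document}
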